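\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\GAVD}{\textup{(GAVD$_{\gamma,\varepsilon}$)}}

\begin{document}
\title[A short proof of strong convergence]
{A short proof of strong convergence for a second order equation with
vanishing damping and Tikhonov regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a real Hilbert space, consider the system
\[
x''(t)+\gamma(t)x'(t)+\nabla\Phi(x(t))+\eps(t)\nabla U(x(t))=0,
\]
where $\Phi$ is convex, $U$ is strongly convex, $\gamma(t)\sim\alpha/t^{\theta}$,
and $\eps$ decreases to $0$ with $\int^{+\infty}t^{\theta}\eps(t)\,dt=+\infty$.
We give a short proof of the strong convergence theorem of Elloumi, May and
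Mnasri, including the rate $o(1/t^{1+\theta})$ for the energy when $\Phi$ and
$U$ have a common minimizer. Adding to the squared distance from the expected
limit a suitable multiple of its derivative reduces the convergence to one
linear differential inequality of first order. As a complement, we show that
one of the two velocity conditions in the theorem is superfluous.
\end{abstract}
\maketitle

\section{Introduction and statement of the results}

Fix a real Hilbert space $\HH$, with scalar product $\langle\cdot,\cdot\rangle$
and norm $\|\cdot\|$, and an initial time $t_0>0$. This note concerns the
strong convergence, as $t\to+\infty$, of the solutions of
\begin{equation}
x''(t)+\gamma(t)x'(t)+\nabla\Phi(x(t))+\eps(t)\nabla U(x(t))=0,
\tag{GAVD$_{\gamma,\varepsilon}$}
\end{equation}
a system studied by Elloumi, May and Mnasri \cite{EMM}. Our standing
assumptions are the following.

\begin{description}
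\item[H$_1$] $\Phi:\HH\to\mathbb{R}$ is convex and of class $C^1$, and its set
of minimizers $S_\Phi$ is nonempty. We write $\Phi^*=\min\Phi$.

\item[H$_2$] $U:\HH\to\mathbb{R}$ is of class $C^1$, and
$U-\frac m2\|\cdot\|^2$ is convex for some $m>0$. We write $x^*$ for the
minimizer of $U$ on $\HH$, $p^*$ for its minimizer on $S_\Phi$, and
$U^*=U(x^*)$.

\item[H$_3$] $\gamma:[t_0,+\infty)\to(0,+\infty)$ is continuous and
$t^\theta\gamma(t)\to\alpha$, where either $0\le\theta<1$ and $\alpha>0$, or
$\theta=1$ and $\alpha>3$.

\item[H$_4$] $\eps:[t_0,+\infty)\to(0,+\infty)$ is locally absolutely
continuous and nonincreasing, tends to $0$, and satisfies
$\int_{t_0}^{+\infty}t^\theta\eps(t)\,dt=+\infty$.
\end{description}

From now on $x\in C^2([t_0,+\infty);\HH)$ is an arbitrary solution of \GAVD,
and
\begin{equation}\label{energy}
W(t)=\frac12\|x'(t)\|^2+\Phi(x(t))-\Phi^*+\eps(t)\bigl(U(x(t))-U^*\bigr)
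\end{equation}
is its energy. We shall not need the Lipschitz condition on the gradients that
is imposed in \cite{EMM} to solve the Cauchy problem.

We begin with some history. For constant damping and $\eps=0$, Alvarez
\cite{Al} obtained weak convergence to a minimizer of $\Phi$. Attouch and
Czarnecki \cite{AC} showed that a term $\eps(t)x(t)$ with nonintegrable $\eps$
forces strong convergence to the minimizer of least norm, and Jendoubi and May
\cite{JM} allowed an integrable source term. For the damping $\alpha/t$ and
slowly decaying $\eps$, Attouch, Chbani and Riahi \cite{ACR} proved strong
convergence along a sequence of times. The main theorem of \cite{EMM}
(Theorem 1.4 there) gives convergence of the whole trajectory. It is the case
$\gamma(t)=\alpha/t^\theta$ of the following statement.

\begin{theorem}[Strong convergence, after Elloumi, May and Mnasri]\label{Strong}
Under \textup{(H$_1$)--(H$_4$)}, the solution $x$ has the following properties.
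\begin{description}
\item[Q$_1$] If $x'(t)=o(1/t^\theta)$ and
$\int_{t_0}^{+\infty}t^\theta\|x'(t)\|^2dt<+\infty$, then
$\|x(t)-p^*\|\to0$.

\item[Q$_2$] If $x^*\in S_\Phi$, then $\|x(t)-x^*\|\to0$, and
\begin{equation}\label{rate}
\int_{t_0}^{+\infty}t^\theta W(t)\,dt<+\infty,\qquad W(t)=o(1/t^{1+\theta}).
\end{equation}
\end{description}
\end{theorem}

Later work has gone further in the special case $U=\frac12\|\cdot\|^2$,
$\gamma(t)=\alpha/t^\theta$, $\eps(t)=c/t^r$. There, strong convergence holds
with no condition on the velocity: see L\'aszl\'o \cite{La} for $0<\theta<1$
and $0<r<1+\theta$, and Li, He and Xiao \cite{LHX} for the whole range
$0\le\theta\le1$, $0<r\le1+\theta$. Those proofs use energies fitted to the
power law, and they do not cover the general $\eps$ of Theorem \ref{Strong}.

Our purpose is to simplify the proof of Theorem \ref{Strong}. Put
$h=\frac12\|x-p^*\|^2$. In \cite{EMM}, (Q$_1$) is obtained in three stages:
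strong convergence of the curve of minimizers of $\Phi+\eps(t)U$; a proof by
contradiction, through a double integration, that $\liminf h=0$; and a second
proof by contradiction, on intervals where $h$ passes between two levels, that
$\limsup h=0$. The estimates \eqref{rate} come from \cite[Lemma 3.1]{EMM},
where several constants are tuned so that Gronwall's lemma bounds the
trajectory. We work instead with
\[
g=h+\rho h',\qquad\text{where }\rho'=\gamma\rho-1 .
\]
Then $g'=\rho(h''+\gamma h')$, and under the assumptions of (Q$_1$) the
functions $g$ and $h$ are comparable up to $o(1)$. So $g$ satisfies a linear
inequality of first order, and one integration gives (Q$_1$). The same bound on
$g'$, added to the bound on $(\rho^2W)'$, gives \eqref{rate}. The curve of
minimizers, the two arguments by contradiction and the a priori bound on the
trajectory are no longer needed.

The tools themselves are known. The weight $\rho$ and the Lyapunov function of
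Section 3 were used for $\eps=0$ by Balti and May \cite{BM} and by Attouch and
Cabot \cite{ACa}; that section carries their computation over to \GAVD.
Concluding from a linear differential inequality is the method of Cominetti,
Peypouquet and Sorin \cite{CPS} for first order Tikhonov flows. Li, He and Xiao
\cite{LHX} also conclude in this way, with a different function, and also avoid
the curve of minimizers. What we add is the observation that $g$ brings
(Q$_1$) within reach of the first order method, for every admissible $\eps$.

The proof of Theorem \ref{Strong} occupies Sections 2--4. In Section 5 we apply
the same device to a truncation of $h$ and obtain a complement.

\begin{theorem}[Strong convergence under the integral condition alone]\label{Int}
Assertion \textup{(Q$_1$)} remains true without the assumption
$x'(t)=o(1/t^\theta)$.
\end{theorem}

\begin{remark}
For $\theta=0$ the integral condition is automatic, by \eqref{diss} below.
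Thus Theorem \ref{Int} directly yields the strong convergence result of
\cite{AC} recalled above.
\end{remark}

\section{General inequalities for \GAVD}

We first construct the weight. Set
\[
\Gamma(t)=\int_{t_0}^t\gamma(s)\,ds,\qquad
R(t)=\int_t^{+\infty}e^{-\Gamma(s)}ds,\qquad \rho(t)=e^{\Gamma(t)}R(t).
\]
By (H$_3$), $\gamma(t)\ge3/t$ for large $t$. Hence $e^{-\Gamma(t)}=O(t^{-3})$,
and $R$ is finite.

\begin{lemma}\label{weight}
We have $\rho'=\gamma\rho-1$. As $t\to+\infty$, the ratio $\rho(t)/t^\theta$ has
a finite positive limit, and $\rho'(t)$ has a limit in $[0,\frac12)$.
\end{lemma}

\begin{proof}
The identity follows by differentiation. By l'H\^opital's rule,
\[
\lim_{t\to+\infty}\frac{R(t)}{t^\theta e^{-\Gamma(t)}}
=\lim_{t\to+\infty}\frac1{t^\theta\gamma(t)-\theta t^{\theta-1}}
=\begin{cases}1/\alpha&\text{if }\theta<1,\\ 1/(\alpha-1)&\text{if }\theta=1.\end{cases}
\]
So $\gamma\rho-1$ tends to $0$ if $\theta<1$, and to $1/(\alpha-1)<\frac12$ if
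$\theta=1$.
\end{proof}

In particular, the weights $t^\theta$ and $\rho(t)$ are interchangeable in
(H$_4$), (Q$_1$) and \eqref{rate}. Now let $\Phi_t=\Phi+\eps(t)U$, and define
\[
F(t)=\Phi_t(x(t))-\Phi_t(p^*),\qquad h(t)=\frac12\|x(t)-p^*\|^2,\qquad
g=h+\rho h'.
\]
The equation and the $m\eps(t)$-strong convexity of $\Phi_t$ give
\begin{equation}\label{h}
h''+\gamma h'=\|x'\|^2-\langle\nabla\Phi_t(x),x-p^*\rangle
\le\|x'\|^2-F-m\eps h .
\end{equation}
Since $1+\rho'=\gamma\rho$, this can be written as
\begin{equation}\label{g}
g'=\rho(h''+\gamma h')\le\rho\bigl(\|x'\|^2-F-m\eps h\bigr).
\end{equation}
The equation also gives, almost everywhere,
\begin{equation}\label{diss}
W'=-\gamma\|x'\|^2+\eps'\,\bigl(U(x)-U^*\bigr)\le-\gamma\|x'\|^2 .
\end{equation}

The function $F$ may be negative, but its negative part is $o(\eps)$. This is a
classical property of Tikhonov approximation (see \cite{At}), and it has a
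direct proof.

\begin{lemma}\label{gap}
For every $\eta>0$, we have $F(t)\ge-\eta\eps(t)$ for all large $t$.
\end{lemma}

\begin{proof}
Let $C=\{y\in\HH:U(y)\le U(p^*)-\eta\}$. If $x(t)\notin C$, the inequality
holds because $\Phi(x(t))\ge\Phi(p^*)$. The set $C$ is closed, convex, bounded
and disjoint from $S_\Phi$. So, unless $C$ is empty, the continuous convex
function $\Phi-\Phi^*$ attains on $C$ a minimum $c>0$. If $x(t)\in C$, then
$F(t)\ge c-\eps(t)(U(p^*)-U^*)$, which is positive for large $t$.
\end{proof}

\section{Energy decay properties of \GAVD}

The estimates in (Q$_2$) come from combining \eqref{g} with \eqref{diss}.

\begin{lemma}\label{decay}
If $x^*\in S_\Phi$, then \eqref{rate} holds.
\end{lemma}

\begin{proof}
Here $p^*=x^*$, so $F\ge0$ and $W=\frac12\|x'\|^2+F$. By Lemma \ref{weight},
there is $\kappa\in(0,1)$ such that $2\rho'\le\kappa$ on some half-line
$[t_1,+\infty)$. Almost everywhere on it, \eqref{diss} and
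$\gamma\rho=1+\rho'$ give
\begin{equation}\label{W}
(\rho^2W)'\le2\rho\rho'W-\rho(1+\rho')\|x'\|^2
\le\rho\bigl(\kappa F-\|x'\|^2\bigr).
\end{equation}
Adding \eqref{g}, we get $(g+\rho^2W)'\le-(1-\kappa)\rho F$. Since
\[
g+\rho^2W=\frac12\|x-x^*+\rho x'\|^2+\rho^2F\ge0,
\]
the function $\rho F$ is integrable. By \eqref{W} and $W\ge0$, so is
$\rho\|x'\|^2$. Hence $\int_{t_0}^{+\infty}t^\theta W(t)\,dt<+\infty$. Finally,
as in \cite{EMM}, the monotonicity of $W$ yields
\[
(t/2)^{1+\theta}\,W(t)\le\int_{t/2}^t s^\theta W(s)\,ds\longrightarrow0 .
\qedhere
\]
\end{proof}

\section{Strong convergence properties of \GAVD}

It remains to compare $g$ with $h$ and to integrate \eqref{g}.

\begin{proof}[Proof of Theorem \ref{Strong}]
\textbf{Step 1: assertion (Q$_1$).} Fix $\eta>0$. By the two assumptions on
$x'$ and Lemma \ref{gap}, there is $T$ such that
\[
\int_T^{+\infty}\rho\|x'\|^2dt\le\eta,\qquad\text{and}\qquad
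\rho^2\|x'\|^2\le\eta,\quad F\ge-m\eta\eps\quad\text{on }[T,+\infty).
\]
On this half-line,
$|\rho h'|\le\frac14\|x-p^*\|^2+\rho^2\|x'\|^2\le\frac12h+\eta$, so that
\begin{equation}\label{comp}
\tfrac12h-\eta\le g\le2h+\eta .
\end{equation}
Thus $y=g-3\eta$ satisfies $y\le2(h-\eta)$, and \eqref{g} gives
\[
y'\le\rho\|x'\|^2-m\rho\eps\,(h-\eta)\le\rho\|x'\|^2-\frac m2\rho\eps\,y .
\]
Integrating this linear inequality, we obtain
\[
y(t)\le y(T)\exp\Bigl(-\frac m2\int_T^t\rho(s)\eps(s)\,ds\Bigr)+\eta
\qquad(t\ge T).
\]
The exponential tends to $0$ by (H$_4$). Hence $\limsup g\le4\eta$, and
$\limsup h\le10\eta$ by \eqref{comp}. As $\eta$ is arbitrary, $h(t)\to0$.

\textbf{Step 2: assertion (Q$_2$).} Lemma \ref{decay} gives \eqref{rate}. Since
$\|x'\|^2\le2W$ and $2\theta\le1+\theta$, both assumptions of (Q$_1$) follow.
Therefore $x(t)$ converges strongly to $p^*=x^*$.
\end{proof}

\section{Strong convergence under the integral condition alone}

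Without a pointwise bound on $x'$ we lose \eqref{comp}. We make up for this by
truncating $h$ near $0$.

\begin{proof}[Proof of Theorem \ref{Int}]
Fix $\eta>0$ and a convex function $\chi\in C^2(\mathbb{R})$ with $\chi=0$ on
$(-\infty,2\eta]$ and $\chi'=1$ on $[3\eta,+\infty)$. Then $\chi$, $\chi'$ and
$\chi''$ are nonnegative, and there is a constant $M$ such that
\[
s-3\eta\le\chi(s)\le s\chi'(s),\qquad \chi'(s)+2s\chi''(s)\le M\qquad(s\ge0).
\]
For large $t$, Lemma \ref{gap} gives $F\ge-m\eta\eps$. If in addition
$\chi'(h(t))\ne0$, then $h(t)>2\eta$, and \eqref{h} gives
$h''+\gamma h'\le\|x'\|^2-\frac m2\eps h$. Put $\varphi=\chi(h)$ and
$G=\varphi+\rho\varphi'$. Since $(h')^2\le2h\|x'\|^2$, we have for all large $t$
\begin{equation}\label{G}
G'=\rho\bigl(\chi'(h)(h''+\gamma h')+\chi''(h)(h')^2\bigr)
\le M\rho\|x'\|^2-\frac m2\rho\eps\varphi .
\end{equation}
As $\rho\|x'\|^2$ is integrable, $G$ has a limit $L\in[-\infty,+\infty)$. The
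function $w=1/R$ tends to $+\infty$ and satisfies $w'=w/\rho>0$, so
$(w\varphi)'/w'=G$. L'H\^opital's rule, in the form where only the denominator
is assumed to tend to $+\infty$, shows that $\varphi=w\varphi/w$ tends to $L$ as
well. In particular $L\ge0$. If $L$ were positive, \eqref{G} and (H$_4$) would
force $G\to-\infty$. Hence $\varphi\to0$ and $\limsup h\le3\eta$. Letting
$\eta\to0$ completes the proof.
\end{proof}

\end{document}
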